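# Worst-Case Noise Amplification of PID Saddle-Point Flows for Strongly Convex Problems with Affine Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how the PID saddle-point flow of Centorrino, Hoteit, Balta and Lygeros amplifies bounded noise in the measured constraint. For smooth, strongly convex objectives and affine constraints of full row rank, we bound the worst-case asymptotic constraint violation for all gains, independently of the dimension. Up to a constant, the squared amplification is at most one plus a resonance term plus the *logarithms* of two condition numbers. Quadratic examples match this bound up to an absolute factor in two explicit gain regimes: moderate proportional and integral gains with any derivative gain, and a proportional gain below a threshold that grows with the derivative gain.

Three consequences follow for this class. No PI tuning avoids an amplification of the order of the square root of the logarithm of the constraint condition number. An explicit PID tuning reduces the amplification to an absolute constant. Finally, as the derivative gain $k_d$ tends to infinity with the other gains fixed, the worst-case error grows like $\sqrt{k_d}$ on every problem.

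## 1 Introduction

We consider optimization problems of the form

$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad Ax=b, \tag{1}$$

where $f$ is $\rho$-strongly convex and $L$-smooth, and $a_{\min}I\preceq AA^\top\preceq a_{\max}I$ with $a_{\min}>0$. When (1) is solved by feedback, the residual $Ax-b$ is often measured or computed inexactly.

The recent work [1] sets the multiplier of (1) by a PID controller with gains $k_p,k_i,k_d$. It proves that the resulting *PID saddle-point flow* (PID-SPF) is contracting for all admissible gains. In a bilevel experiment with bounded noise on the residual, it observes that a larger $k_d$ gives a smaller limiting neighborhood of the solution. The analysis under uncertainty is left open. We ask how far derivative action can improve the worst-case guarantee.

*Literature review:* Primal-dual flows go back to [3]. Their exponential stability is established in [4] for integral control and in [5] for PI control. The sequel [2] to [1] treats inequality constraints and obtains the projected gradient flow in the limit $k_d\to\infty$. Robustness has been studied through input-to-state stability [6], through contraction [7, 8], and through $\mathcal H_2$ norms for quadratic objectives [9]. The contraction estimates are the closest to our setting. Combined with the rate in [1], they give error bounds that grow polynomially in $L/a_{\min}$.

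Our proofs borrow several ideas. The energy is a filtered version of the Krasovskii function used in [10]. Our averaged convexity inequalities are time-varying relatives of Zames–Falb multipliers [11]. Comparing a trajectory with its average over a shrinking window comes from last-iterate analyses of subgradient methods [12, 13]. Stacking separated time scales is the mechanism behind the failure of maximal regularity in the supremum norm [14].

*Contributions:* Let $\gamma$ be the worst-case ratio of the asymptotic constraint violation to the noise level. Set $r=k_p+\rho/a_{\max}$ and $R=k_p+L/a_{\min}$. Our main result is that, for all gains and up to an absolute factor,

$$\gamma^2\lesssim 1+\frac{k_i(k_d+r/\rho)}{r^2}+\log\frac Rr+\log\frac{k_d+r/\rho}{k_d+1/a_{\max}}.$$

We construct quadratic programs that attain this order under either of the following conditions:

- **(R1)** $k_p\le L/a_{\min}$ and $k_i\le\rho L/a_{\min}$;
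- **(R2)** $k_p\le\rho\,(k_d+1/a_{\min})$.

For the remaining gains we prove a weaker lower bound and do not claim sharpness.

Derivative action therefore has two opposite effects. It removes the last logarithm, which separates PID from every PI controller by an unbounded factor. It also feeds a resonance. Under (R1), the choice $k_d=r^2/k_i$ balances the two effects optimally, up to an absolute factor.

## 2 Mathematical Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and set $\|x\|_P^2=x^\top Px$. The pseudoinverse of $A$ is $A^\dagger$, and the convex conjugate of $d$ is $d^*$. The notation $a\lesssim b$ means that $a$ is at most an absolute constant times $b$. We write $a\asymp b$ if $a\lesssim b\lesssim a$. Differential relations hold almost everywhere.

**Exponential averages.** For a bounded signal $a$ on $\mathbb R$, let

$$\hat a(t)=\int_0^\infty e^{-s}a(t-s)\,ds,\qquad\text{so that}\qquad \dot{\hat a}=a-\hat a.$$

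**Power averages.** Given $T\in\mathbb R$ and $\tau>0$, regard a bounded signal on $(-\infty,T]$ as a function of $s=T+\tau-t\in[\tau,\infty)$. For $k\ge1$, define the probability average

$$a_k(s)=ks^k\int_s^\infty a(\varsigma)\,\varsigma^{-k-1}\,d\varsigma .$$

Write $a'=-s\,da/ds=s\dot a$. Differentiation and, for Lipschitz $a$, integration by parts give

$$a_k'=k(a-a_k),\qquad (\dot a)_k=\frac ks\,(a-a_{k+1}). \tag{2}$$

## 3 Problem Formulation

Fix $0<\rho\le L$ and $0<a_{\min}\le a_{\max}$.

**Assumption (Problem class).** The class $\mathcal P$ consists of the problems (1), with $A\in\mathbb R^{m\times n}$ and arbitrary $m,n$, such that:

- **(A1)** $f$ is $\rho$-strongly convex and $L$-smooth;
- **(A2)** $a_{\min}I_m\preceq AA^\top\preceq a_{\max}I_m$.

Let $k_i>0$ and $k_p,k_d\ge0$. As in [1, Section 5.2], we add noise to the residual in the PID-SPF:

$$\begin{aligned}(I+k_dA^\top A)\dot x&=-\nabla f(x)-A^\top\xi-k_pA^\top(Ax-b-w),\\ \dot\xi&=k_i(Ax-b-w).\end{aligned}\tag{3}$$

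Here $w$ is measurable and $\|w(t)\|\le W$, with $W>0$. The derivative term acts through the known matrix $A$, so the noise is not differentiated.

**Definition 3.1 (Noise amplification).** For given gains, let

$$\gamma=\sup\ \limsup_{t\to\infty}\frac{\|Ax(t)-b\|}{W},$$

where the supremum is over all problems in $\mathcal P$, all such noises, and all initial conditions.

Let $(x^\star,\xi^\star)$ be the noise-free equilibrium. By translating the variables, subtracting an affine function from $f$, and replacing $f$ by $W^{-2}f(W\cdot)$, we may assume in all proofs that

$$x^\star=0,\quad \xi^\star=0,\quad b=0,\quad f(0)=0,\quad\nabla f(0)=0,\quad W=1.$$

We write $y=Ax$. A solution starts *from rest* if $x,\xi,w$ vanish for $t\le0$.

We use [1, Theorem 4.2]: under (A1) and (A2), for all admissible gains, the flow (3) with $w=0$ is strongly contracting in a weighted Euclidean norm.

**Lemma 3.1 (Reduction to solutions from rest).** All solutions of (3) are bounded for $t\ge0$. Moreover, $\gamma$ is the supremum of $\|y(T)\|$ over all problems in $\mathcal P$, all solutions from rest, and all $T$.

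*Proof.* The noise enters additively. By contraction, solutions are bounded and two solutions with the same noise approach each other. Hence $\gamma$ is at most the stated supremum. For the converse, repeat a given noise segment on $[0,T]$, separated by longer and longer pauses with $w=0$. ∎

The next section addresses the following question.

> *How small can the gains make $\gamma$, and what does derivative action contribute?*

## 4 Noise Amplification of the PID Saddle-Point Flow

Set

$$\ell=\frac L{a_{\min}},\qquad r=k_p+\frac\rho{a_{\max}},\qquad R=k_p+\ell,\qquad\mu=k_d+\frac1{a_{\max}}.$$

For $\nu\ge1/a_{\max}$, define

$$\Gamma(\nu)=1+\frac{k_i(k_d+\nu)}{r^2}+\log\frac Rr+\log\frac{k_d+\nu}{\mu}.$$

All four terms are nonnegative.

### 4.1 An Upper Bound for All Gains

**Theorem 4.1 (Logarithmic dependence on conditioning).** Under (A1) and (A2), for all $k_i>0$ and $k_p,k_d\ge0$,

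$$\gamma^2\lesssim\Gamma(r/\rho).$$

*Proof.* Consider a solution from rest, and let $Y=\sup_t\|y(t)\|<\infty$.

**Step 1: Normalization.** Use $k_it/r$ as the time variable and divide $\xi$ by $r$. Then (3) becomes

$$M\dot x+Hx+\nabla\phi(x)+A^\top\xi=\beta A^\top w,\qquad\dot\xi=y-w, \tag{4}$$

where

$$M=\frac{k_i}{r^2}(I+k_dA^\top A),\quad H=\frac{\rho I+k_pA^\top A}r,\quad\phi=\frac{f-\frac\rho2\|\cdot\|^2}{r},\quad\beta=\frac{k_p}r\in[0,1].$$

The function $\phi$ is convex. Put

$$q_-=\frac{k_i\mu}{r^2},\qquad q_+=\frac{k_i(k_d+r/\rho)}{r^2},\qquad\kappa=\frac Rr,\qquad\sigma=1+q_+.$$

Since $A^\top A\preceq a_{\max}I$ and $I\preceq(r/\rho)H$, we have

$$A^\top A\preceq H,\qquad q_-A^\top A\preceq M\preceq q_+H. \tag{5}$$

Let $F=\phi+\frac12\|\cdot\|_H^2$ and define the convex function

$$d(\zeta)=-\min_x\{F(x)+\langle\zeta,Ax\rangle\}.$$

Then $d(0)=0$. Moreover, $F(A^\dagger p)\le\frac\kappa2\|p\|^2$ for all $p$, which gives $d(\zeta)\ge\|\zeta\|^2/(2\kappa)$.

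We must show that $Y^2\lesssim\sigma+\log\kappa+\log(q_+/q_-)$.

**Step 2: The filtered dynamics.** Set

$$g=\nabla\phi(x),\qquad u=x-\hat x,\qquad\zeta=\hat\xi-\beta\hat w,\qquad\omega=\beta w+(1-\beta)\hat w .$$

Note that $\|\omega\|\le1$. Averaging (4) gives

$$Mu+H\hat x+\hat g+A^\top\zeta=0,\qquad\dot\zeta=\hat y-\omega. \tag{6}$$

Differentiating the first equation gives

$$M\dot u+Hu+(g-\hat g)+A^\top(\hat y-\omega)=0. \tag{7}$$

Let $\hat\phi$ be the average of the signal $\phi(x(t))$, and let $C=\widehat{\langle g,x\rangle}-\langle\hat g,\hat x\rangle$. Averaging the tangent inequalities of $\phi$, and using Jensen's inequality, we get

$$\phi(z)\ge\hat\phi+\langle\hat g,z-\hat x\rangle-C\quad\text{for all }z,\qquad\hat\phi\ge\phi(\hat x). \tag{8}$$

In particular, $C\ge0$. We also have

$$\dot C=-C+\langle g-\hat g,u\rangle,\qquad\langle g-\hat g,u\rangle\ge-C. \tag{9}$$

The identity follows by differentiation. The inequality is the average over $s$ of $\langle g(t)-g(t-s),x(t)-x(t-s)\rangle\ge0$.

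Define an energy and an averaged Lagrangian by

$$E=C+\tfrac12\|u\|_M^2+\tfrac12\|\hat y\|^2,\qquad\Lambda=\hat\phi+\tfrac12\|\hat x\|_H^2+\langle\zeta,\hat y\rangle.$$

By (5), (7) and (9),

$$\dot E=-C-\|u\|_H^2+\langle\omega,Au\rangle\le\tfrac12-C-\tfrac12\|u\|_H^2. \tag{10}$$

By (6) and by (8) with $z=x$,

$$\dot\Lambda\ge-C-\|u\|_M^2+\langle\hat y-\omega,\hat y\rangle\ge-C-\|u\|_M^2+\tfrac12\|\hat y\|^2-\tfrac12 .$$

Thus $E\le\dot\Lambda+\frac12+3(C+\frac12\|u\|_M^2)$. By (5) and (10), the expression in parentheses is at most $\sigma(\frac12-\dot E)$. Hence

$$E\le2\sigma+\frac{d}{dt}(\Lambda-3\sigma E). \tag{11}$$

Next, (5), (6) and (8) show that, for every $z$,

$$F(z)+\langle\zeta,Az\rangle\ge\Lambda-C-\langle Mu,z-\hat x\rangle+\tfrac12\|z-\hat x\|_H^2\ge\Lambda-C-\tfrac{q_+}2\|u\|_M^2 .$$

Since also $\Lambda\ge F(\hat x)+\langle\zeta,\hat y\rangle$, we obtain

$$0\le\Lambda+d(\zeta)\le\sigma E. \tag{12}$$

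**Step 3: Bound on the energy.** Let $E^*=\sup_tE(t)<\infty$. The definition of $d$ gives $d^*(-\hat y)\le F(\hat x)$. By (12),

$$d(\zeta)+d^*(-\hat y)+\langle\zeta,\hat y\rangle\le\sigma E^*.$$

So $\zeta$ follows a noisy, inexact gradient flow of $d$. Lemma A.1 in the Appendix applies with $p=-\hat y$, noise $-\omega$, and $\varepsilon=\sigma E^*$.

Fix $T$ and $\tau>0$, and evaluate all power averages at $s=\tau$. By (10), $E(T)\le E(t)+(T-t)/2$ for $t\le T$. The average of $T-t$ with $k=2$ equals $\tau$, so $E(T)\le E_2+\tau/2$. Averaging (11) and using (2) and (12), we get

$$E(T)\le\frac\tau2+2\sigma+\frac2\tau\Big(4\sigma E^*+d(\zeta)_3-d(\zeta(T))\Big).$$

By Lemma A.1, there is an absolute constant $K_0\ge1$ such that

$$E^*\le\frac\tau2+2\sigma+K_0\Big(1+\log\big(1+\tfrac\kappa\tau\big)+\frac{\sigma E^*}\tau\Big).$$

Choosing $\tau=2K_0\sigma$ gives

$$E^*\lesssim\sigma+\log\kappa. \tag{13}$$

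**Step 4: Removing the filter.** The energy controls $\hat y$, and it remains to control $y$. By (5), (7) and (9),

$$\frac d{dt}\tfrac12\|u\|_M^2\le-\tfrac12\|u\|_H^2+C+\tfrac12\|\hat y-\omega\|^2\le-\frac{\|u\|_M^2}{2q_+}+2E^*+1 .$$

Thus $\|u\|_M^2\le q_+(4E^*+2)$. We also have $\|u\|_M^2\le2E^*$. With $\delta=\min\{q_+,1/8\}$, it follows that

$$\|u\|_M^2\lesssim\delta\,(1+E^*). \tag{14}$$

Fix $T$, and let a superscript $0$ denote values at $t_0=T-\delta$. Put $e=\xi(T)-\zeta^0$. Since $\xi-\hat\xi=\hat y-\hat w$,

$$\|e\|\le\delta(Y+1)+\|\hat y^0\|+1. \tag{15}$$

Define

$$\Psi(z)=\phi(z)-\hat\phi^0-\langle\hat g^0,z-\hat x^0\rangle+C^0+\tfrac12\|z-\hat x^0\|_H^2+\langle e,A(z-\hat x^0)\rangle .$$

By (5) and (8),

$$\Psi(\hat x^0)\le C^0,\qquad\Psi(z)\ge\tfrac14\|A(z-\hat x^0)\|^2-\|e\|^2. \tag{16}$$

By (4) and (6),

$$M\dot x+\nabla\Psi(x)=Mu^0+A^\top\eta,\qquad\eta(t)=\beta w(t)+\xi(T)-\xi(t).$$

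Here $\|\eta(t)\|\le1+(T-t)(Y+1)$ for $t\le T$.

On $[t_0,T]$, let $\theta(t)=T-t+q_-$. Define $\bar x$ and $v$ by

$$\bar x(t_0)=\hat x^0,\qquad \dot{\bar x}=v=\frac{x-\bar x}{\theta}.$$

Then $\dot x=\theta\dot v$. Set $V=\Psi(\bar x)+\frac\theta2\|v\|_M^2$. Since $\Psi-\frac12\|\cdot\|_H^2$ is convex,

$$\begin{aligned}\dot V&=-\langle\nabla\Psi(x)-\nabla\Psi(\bar x),v\rangle-\tfrac12\|v\|_M^2+\langle Mu^0,v\rangle+\langle\eta,Av\rangle\\&\le-\theta\|Av\|^2+\langle\eta,Av\rangle+\tfrac12\|u^0\|_M^2\\&\le\frac{\|\eta\|^2}{4\theta}+\tfrac12\|u^0\|_M^2 .\end{aligned}$$

Integrating from $V(t_0)\le C^0+\|u^0\|_M^2/(2\delta)$ gives

$$V(T)\le C^0+\frac{\delta^{-1}+\delta}2\|u^0\|_M^2+\frac12\log\Big(1+\frac\delta{q_-}\Big)+\frac{\delta^2(Y+1)^2}4 .$$

On the other hand, (5) and (16) give, at time $T$,

$$V+\|e\|^2\ge\tfrac14\|A\bar x-\hat y^0\|^2+\tfrac12\|y-A\bar x\|^2\ge\tfrac16\|y-\hat y^0\|^2.$$

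Combining these two bounds with (14) and (15), we find an absolute constant $K_1$ such that

$$\|y(T)\|\le4\delta(Y+1)+K_1\sqrt{1+E^*+\log(q_+/q_-)} .$$

Take the supremum over $T$. Since $4\delta\le\frac12$, the result follows from (13). ∎

### 4.2 Lower Bounds from Quadratic Programs

**Theorem 4.2 (Lower bound and sharpness).** Let $\nu_\star=r/\rho$ if (R1) holds, and $\nu_\star=\min\{r/\rho,\,1/a_{\min}\}$ otherwise. For all admissible gains,

$$\gamma^2\gtrsim\Gamma(\nu_\star),$$

even if $\mathcal P$ is restricted to quadratic objectives. In particular, $\gamma^2\asymp\Gamma(r/\rho)$ whenever (R1) or (R2) holds.

*Proof.* **Step 1: Test problems.** For $f(x)=\frac12x^\top Bx$ and $m=1$, the system (3) is linear and stable. Its transfer function from $w$ to $y$ is

$$G=\frac1{1+\Theta},\qquad\Theta(s)=\frac{k_ds+Z(s)}{K(s)},$$

where $K(s)=k_p+k_i/s$ and $1/Z(s)=A(sI+B)^{-1}A^\top$. Constant and sinusoidal noises give $\gamma\ge1$ and $\gamma\ge|G(\mathrm i\Omega)|$ for every real $\Omega$.

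Now take $N$ such problems in $\mathcal P$ and numbers $s_j>0$ with $s_{j+1}\ge2s_j$. The direct sum of the problems belongs to $\mathcal P$. Drive it from rest with

$$w_j(T-t)=e^{-s_jt}-e^{-2s_jt},\qquad0\le t<T .$$

The components are nonnegative, and their sum is at most $1$ by telescoping. So this noise is admissible. Letting $T\to\infty$ in Lemma 3.1 gives

$$\gamma^2\ge\sum_{j=1}^N\big(G_j(s_j)-G_j(2s_j)\big)^2. \tag{17}$$

For $\nu\in[1/a_{\max},\nu_\star]$, let $P_\nu\in\mathcal P$ be the problem with

$$B=\operatorname{diag}(\rho,L),\qquad A=\big(\nu^{-1/2},\ \alpha^{1/2}\big),\qquad\alpha=\max\{a_{\min}-1/\nu,\,0\}.$$

For this problem $1/Z=1/Z_0+X$, where $Z_0=\nu(s+\rho)$ and $X=\alpha/(s+L)$. Either $X=0$, or (R1) holds. In the latter case,

$$|X(s)|\le1/\ell\ \text{ for }\operatorname{Re}s\ge0,\qquad r\le2\ell,\qquad k_i\le\rho\ell. \tag{18}$$

Set $q=k_i(k_d+\nu_\star)/r^2$. We bound the three nonconstant terms of $\Gamma(\nu_\star)$ in turn.

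**Step 2: Resonance.** Take $P_{\nu_\star}$ and $s=\mathrm i\Omega$, with $\Omega^2=k_i/(k_d+\nu_\star)$. Then

$$K+k_ds+Z_0=k_p+\rho\nu_\star\le2r,\qquad|K|\ge r\sqrt q .$$

If $X\ne0$, then $\operatorname{Re}(Z_0X)\ge0$, and (18) gives

$$|Z-Z_0|=\frac{|Z_0|^2|X|}{|1+Z_0X|}\le\frac{k_i\nu_\star+r^2}\ell\le3r.$$

In both cases $|G(\mathrm i\Omega)|\ge\sqrt q/5$. Hence

$$1+q\lesssim\gamma^2. \tag{19}$$

**Step 3: Slow time scales.** Suppose that

$$\frac{2k_i}\ell\le s\le\frac{k_i}{2r\sqrt{1+q}} .$$

Then $k_p\le r\le k_i/(2s)$ and $\mu s\le k_i/(4s)$. Therefore

$$k_ds+\frac{s+\rho}{a_{\max}}\le K(s)\le\ell\le k_ds+\frac{s+L}{a_{\min}} .$$

Problems with $n=m=1$ have $Z(s)=(s+B)/a$, for any $B\in[\rho,L]$ and $a\in[a_{\min},a_{\max}]$. By continuity, one of them has $\Theta(s)=1$. Since $K(2s)\le\frac23K(s)$, it has $\Theta(2s)\ge\frac32$. Hence $G(s)-G(2s)\ge\frac1{10}$.

Apply (17) along a geometric sequence of ratio $2$ in this interval. This gives

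$$\log\frac{\ell}{4r\sqrt{1+q}}\lesssim\gamma^2,$$

which also holds trivially if the interval is empty. Since $R/r\le1+\ell/r$, (19) yields $\log(R/r)\lesssim\gamma^2$.

**Step 4: Fast time scales.** If $k_p<r/2$, then $\nu_\star\le2/a_{\max}$, and the last term of $\Gamma(\nu_\star)$ is at most $\log2$. So assume $k_p\ge r/2$.

For $\mu\le\nu\le\nu_\star/(1+q)$, take $P_\nu$ and $s=r/\nu\ge\rho$. Then

$$k_ds\le r,\qquad K(s)\in[r/2,2r],\qquad Z_0(s)\in[r,2r],\qquad X(s)\le2/r .$$

Hence $Z(s)\in[r/3,2r]$ and $\Theta(s)\le6$. Since $Z_0(2s)\ge\frac32Z_0(s)$, the function $1/Z$ decreases by at least $1/(6r)$ between $s$ and $2s$. Thus

$$Z(2s)-Z(s)\ge\frac r{54},\qquad\Theta(2s)-\Theta(s)\ge\frac1{108}.$$

It follows that $G(s)-G(2s)$ is at least a positive absolute constant. As in Step 3, (17) gives $\log\frac{\nu_\star}{\mu(1+q)}\lesssim\gamma^2$. Since $(k_d+\nu_\star)/\mu\le1+\nu_\star/\mu$, (19) bounds the last term of $\Gamma(\nu_\star)$.

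**Step 5: Sharpness.** Under (R1), the lower bound matches Theorem 4.1 directly. Under (R2), we have $k_d+r/\rho\le2(k_d+\nu_\star)$, so $\Gamma(r/\rho)\le2\Gamma(\nu_\star)$. ∎

### 4.3 The Role of the Derivative Gain

**Corollary 4.1 (PI versus PID).** For the class $\mathcal P$:

1. If $k_d=0$, then $\gamma^2\gtrsim1+\log(a_{\max}/a_{\min})$ for all $k_p\ge0$ and $k_i>0$.
2. If $(k_p,k_i,k_d)=(\ell,\rho\ell,\ell/\rho)$, then $\gamma\lesssim1$.
3. If $k_p$ and $k_i$ satisfy (R1), then $k_d=r^2/k_i$ minimizes $\gamma$ over $k_d\ge0$, up to an absolute factor.

*Proof.* For item 1, we have $\Gamma(\nu_\star)\ge1+\log(R\nu_\star a_{\max}/r)$. Both possible values of $\nu_\star$ satisfy $R\nu_\star/r\ge1/a_{\min}$.

For item 2, we have $\ell\le r\le2\ell=R$, so $\Gamma(r/\rho)\le4+\log6$.

For item 3, regard $\Gamma(r/\rho)$ as a function of $k_d$. Its last term is nonincreasing, so lowering $k_d$ from $r^2/k_i$ reduces $\Gamma$ by at most $1$. Multiplying $k_d=r^2/k_i$ by $\vartheta\ge1$ raises the resonance term by $\vartheta-1$, and lowers the last term by at most $\log\vartheta\le\vartheta-1$. The claim follows from $\gamma^2\asymp\Gamma(r/\rho)$. ∎

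We now turn to the distance from the optimizer, which is the quantity observed in [1].

**Theorem 4.3 (Distance from the optimizer).** For all admissible gains:

1. For every problem in $\mathcal P$, every solution of (3) satisfies
$$\limsup_{t\to\infty}\|x-x^\star\|\le\sqrt{\ell/\rho}\ \limsup_{t\to\infty}\|Ax-b\| .$$
2. For some problem in $\mathcal P$, a constant noise gives $\lim_{t\to\infty}\|x-x^\star\|\ge\frac12\sqrt{\ell/\rho}\,W$.
3. For every problem in $\mathcal P$, some sinusoidal noise gives
$$\limsup_{t\to\infty}\|Ax-b\|\ge\frac{W\sqrt{k_ik_d}}{2\big(k_p+\ell\sqrt{L/\rho}\big)} .$$

*Proof.* For item 1, write $x=p+z$, with $p=A^\dagger y$ and $z\in\ker A$. Projecting (3) onto $\ker A$ gives

$$\frac d{dt}\|z\|^2=2\langle\nabla f(x),p-x\rangle\le2f(p)-2f(x)\le(L-\rho)\|p\|^2-\rho\|z\|^2 .$$

So $\limsup\|x\|^2\le(L/\rho)\limsup\|p\|^2$, and $\|p\|^2\le\|y\|^2/a_{\min}$.

For item 2, take $B=\operatorname{diag}(\rho,L)$, $A=\sqrt{a_{\min}/(\rho+L)}\,(\sqrt\rho,\sqrt L)$ and $w=1$. Then $x$ tends to $B^{-1}A^\top(AB^{-1}A^\top)^{-1}$, whose norm is $(\rho+L)/(2\sqrt{\rho La_{\min}})$.

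For item 3, let $e$ be a unit eigenvector of $AA^\top$ with eigenvalue $a$. Set

$$\Omega=\sqrt{\frac{k_i}{k_d+1/a}},\qquad w=e\cos\Omega t,\qquad\psi=(k_d+1/a)\,e^\top y+\frac{e^\top\xi}{\mathrm i\Omega}.$$

By (3),

$$\dot\psi+\mathrm i\Omega\psi=\Big(k_p+\frac{\mathrm ik_i}\Omega\Big)\cos\Omega t-k_pe^\top y-\frac{e^\top A\nabla f(x)}a .$$

Multiply by $\exp(\mathrm i\Omega t)$ and average over $[0,T]$. The left side tends to zero as $T\to\infty$, because $\psi$ is bounded. Therefore

$$\frac{k_i}{2\Omega}\le\limsup_{t\to\infty}\Big(k_p\|y\|+\frac{L\|x\|}{\sqrt a}\Big).$$

Now use item 1 and $k_i/\Omega\ge\sqrt{k_ik_d}$. ∎

By items 1 and 2, the tuning in Corollary 4.1(2) also attains the best possible order of the worst-case distance, namely $\sqrt{\ell/\rho}\,W$. By items 1 and 3 and Theorem 4.1, the worst-case distance on any fixed problem grows like $\sqrt{k_d}$ as $k_d\to\infty$ with $k_p,k_i$ fixed.

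## 5 Examples

### 5.1 Sweeping the Derivative Gain

Take $k_p=\ell$, $k_i=\rho\ell$ and $k_d=\vartheta\ell/\rho$, and let $\chi=La_{\max}/(\rho a_{\min})$. Condition (R1) holds, so Theorem 4.2 gives the orders in Table 1.

| Derivative gain | Order of $\gamma$ | Behavior as $k_d$ increases |
|---|---|---|
| $0\le\vartheta\le1/\chi$ | $\sqrt{1+\log\chi}$ | same order as PI |
| $1/\chi\le\vartheta\le1$ | $\sqrt{1+\log(1/\vartheta)}$ | falls to a constant |
| $\vartheta\ge1$ | $\sqrt\vartheta$ | grows without bound |

*Table 1: Worst-case noise amplification as a function of the derivative gain.*

### 5.2 Comparison with Contraction Estimates

Take $k_p=k_d=0$, $a_{\min}=a_{\max}=1$ and $k_i\le\rho^2$. Theorem 4.2 gives $\gamma\asymp\sqrt{1+\log(L/\rho)}$. The contraction rate in [1] is $c=\frac14\min\{k_i/L,\rho\}$. The resulting ultimate bound in the contraction norm is $\sqrt{k_i}\,W/c\ge4\sqrt{L/\rho}\,W$.

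This polynomial loss is unavoidable for any argument that uses $\nabla f$ only through the two-point inequality

$$\big\langle\nabla f(x)-\nabla f(z)-\rho(x-z),\ L(x-z)-\nabla f(x)+\nabla f(z)\big\rangle\ge0 .$$

To see this, identify $\mathbb R^2$ with $\mathbb C$ and take $A=I$. Replace $\nabla f(x)$ by $\lambda x$, where $\lambda$ lies on the circle with diameter $[\rho,L]$. This map satisfies the inequality. The noise $\exp(\mathrm ik_i\Omega t)$ admits a periodic response of amplitude $|1+\mathrm i\lambda\Omega-k_i\Omega^2|^{-1}$. For suitable $\lambda$ and $\Omega$, this amplitude tends, as $k_i\to0$, to

$$\frac{|\lambda|}{\operatorname{Re}\lambda}=\frac{L+\rho}{2\sqrt{L\rho}} .$$

The logarithm in Theorem 4.1 therefore depends on the nonlinearity being a gradient.

## 6 Discussion and Conclusion

For smooth, strongly convex problems with full-rank affine constraints, we bounded the worst-case constraint violation of the noisy PID-SPF for all gains. The bound is sharp up to an absolute factor under (R1) or (R2). Derivative action removes a logarithmic amplification that no PI tuning avoids, but too much of it causes resonance on every problem in the class. The improvement observed in [1] thus has a worst-case counterpart only over a bounded range of $k_d$. These statements concern the worst bounded noise, and a particular noise signal may behave better.

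Three questions remain open: (i) the sharp order of $\gamma$ when both (R1) and (R2) fail; (ii) the sharp order of the distance to the optimizer for arbitrary gains; and (iii) the dependence on the number of constraints, since our lower bound uses one constraint per time scale.

## A Appendix

This section bounds how fast a convex function can decrease along a noisy, inexact gradient flow started from rest.

**Lemma A.1 (Decrease along a noisy gradient flow).** Let $d:\mathbb R^m\to\mathbb R$ be convex, with $d(0)=0$ and $d\ge\|\cdot\|^2/(2\kappa)$ for some $\kappa>0$. Let $\zeta,p,\omega$ be bounded measurable signals that vanish for $t\le0$, with $\zeta$ Lipschitz. Suppose that, for some $\varepsilon\ge0$,

$$\dot\zeta=\omega-p,\qquad\|\omega\|\le1,\qquad d(\zeta)+d^*(p)-\langle\zeta,p\rangle\le\varepsilon .$$

Then, for all $T$ and $\tau>0$, the power average evaluated at $s=\tau$ satisfies

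$$d(\zeta)_3-d(\zeta(T))\lesssim\tau+\tau\log(1+\kappa/\tau)+\varepsilon .$$

*Proof.* The signals $d(\zeta)$ and $d^*(p)$ are nonnegative and have a bounded sum, so their averages exist.

**Step 1: Averaged Fenchel–Young gaps.** Let the subscript $0$ denote no averaging, and set

$$\Delta_{jk}=d(\zeta)_j+d^*(p)_k-\langle\zeta_j,p_k\rangle .$$

Each $\Delta_{jk}$ is an average of Fenchel–Young gaps, so it is nonnegative. Moreover,

$$\Delta_{01}+\Delta_{30}-\Delta_{31}=\Delta_{00}+\langle\zeta-\zeta_3,\,p-p_1\rangle .$$

By (2), we have $\zeta-\zeta_3=\frac s2(\omega_2-p_2)$ and $p-p_1=p_1'$. Since $(1/s)'=1/s$,

$$\begin{aligned}\Big(\frac{\Delta_{31}}s\Big)'&=\frac{3(\Delta_{01}-\Delta_{31})+\Delta_{30}}s\\&\le\frac{3(\Delta_{01}+\Delta_{30}-\Delta_{31})}s\le\frac{3\varepsilon}s-\frac32\langle p_2-\omega_2,\,p_1'\rangle .\end{aligned}$$

**Step 2: A function that grows at most logarithmically.** Let $z=p_2-\omega_2-p_1$. By (2), $p_1'=z'+2z+2\omega$. Hence

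$$\begin{aligned}\langle p_2-\omega_2,p_1'\rangle&=\tfrac12\big(\|p_1\|^2+\|z\|^2\big)'+2\|z\|^2+2\langle z,\omega\rangle\\&\ge\tfrac12\big(\|p_1\|^2+\|z\|^2\big)'-\tfrac12 .\end{aligned}$$

Therefore the function

$$U=\frac{4\Delta_{31}}{3s}+\|p_1\|^2+\|z\|^2$$

satisfies $U'\le1+4\varepsilon/s$. With $S=\tau+\kappa$, integration gives

$$U(\tau)\le U(S)+\log(S/\tau)+4\varepsilon/\tau. \tag{20}$$

**Step 3: Bound on $U(S)$.** Let $a=\frac12\|\zeta\|^2$ and $D=\sup_t\|\zeta(t)\|$. The hypotheses give

$$\dot a+d(\zeta)+d^*(p)\le\|\zeta\|+\varepsilon. \tag{21}$$

So $a$ decreases whenever $\|\zeta\|^2/(2\kappa)>\|\zeta\|+\varepsilon$. It follows that $D\le2\kappa+\sqrt{2\kappa\varepsilon}$, and hence $D^2/S^2\le8+4\varepsilon/S$.

Averaging (21) and using (2), we obtain at $s=S$

$$d(\zeta)_3+d^*(p)_1\le2(D+\varepsilon)+\frac{2D^2}S .$$

Also by (2), $\|p_1\|\le1+2D/S$ and $\|p_1+z\|\le4D/S$ at $s=S$. Together with $\|\zeta_3\|\le D$, these bounds give $U(S)\lesssim1+\varepsilon/S$.

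**Step 4: Conclusion.** At $s=\tau$,

$$\begin{aligned}d(\zeta)_3-d(\zeta)&=\Delta_{31}-\Delta_{01}+\langle\zeta_3-\zeta,p_1\rangle\\&\le\Delta_{31}+\frac\tau2\langle p_1+z,p_1\rangle\le\frac{3\tau}4U(\tau).\end{aligned}$$

The claim follows from (20) and Step 3. ∎
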